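\documentclass[english,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{An Exponential Strong Converse for One-Way Faithful Simulation of
Distributed Quantum Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob hold many copies of a finite-dimensional state $\rho^{AB}$, and
Bob is to faithfully simulate a joint measurement after one classical message
from Alice. For every state and every measurement we prove that, below a rate
given by an optimized conditional mutual information, the error tends to its
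maximum exponentially fast, whatever randomness or entanglement is shared. With
unlimited entanglement every larger rate is achievable. For full-rank states and
projective measurements we find the threshold in closed form. If such a
measurement is also irreducible on Alice's side, as the swap test is, the optimal
rates of communication and entanglement are those of state merging, and with
several senders the optimal entanglement rates are those of multiparty merging.
The proof also gives an exponential strong converse for entanglement-assisted
quantum Wyner--Ziv coding with any distortion observable.
\end{abstract}

\section{Introduction}

A receiver often wants only a function of data that is partly held elsewhere.
For two classical terminals, Orlitsky and Roche \cite{OR} showed that the least
rate at which Alice, who knows $U$, can enable Bob, who knows $V$, to compute
$g(U,V)$ is a conditional graph entropy. Frequently nothing is saved by asking
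only for the function. If all pairs $(u,v)$ can occur and the rows of $g$ are
distinct, the rate is the same as for sending $U$ itself \cite{HK}, and even one
bit about the entire block can be this expensive \cite{AC}. General strong
converses, which say that the error tends to one below the optimal rate, came
much later for Wyner--Ziv coding and function computation \cite{Oohama,TW}.

The quantum counterpart of a function is a measurement, and the counterpart of
lossless computation is Winter's faithful simulation \cite{Winter,WHBH}, which
has to reproduce the outcomes along with their correlation to a purifying
reference. Atif, Heidari, and Pradhan \cite{AHP} studied it with two senders.
H{\o}st-Madsen \cite{HM} asked how much must be transmitted for one node of a
quantum network to learn the result of a global measurement. For two nodes and a
function of local measurement outcomes he obtained two achievable regions from
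the Orlitsky--Roche construction. He left the converse open, pointing out that
the classical one rests on the Wyner--Ziv theorem, whose quantum versions are
poorly understood.

This paper gives a converse for every bipartite state and every POVM. It is an
exponential strong converse, and it is tight when entanglement is free
(Theorem~\ref{thm:main}). We derive it from an exponential strong converse for
entanglement-assisted quantum Wyner--Ziv coding (Theorem~\ref{thm:wz}). For
full-rank states and projective measurements the threshold is determined by an
operator algebra that takes the place of the independent sets
(Theorem~\ref{thm:closed}). The threshold is then also reached without
entanglement for functions of local projective measurements. When the algebra is
the full matrix algebra, which is the typical case, measuring is exactly as
expensive as transferring Alice's system to Bob by state merging \cite{HOW}.
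Under the same assumptions this gives the exact entanglement rate region for any
number of senders (Theorem~\ref{thm:network}). We do not determine the optimal
rate without entanglement in general; see Section~\ref{sec:discussion}.

The expression for the threshold is not new. Khanian and Winter \cite{KW} showed
that it is the optimal entanglement-assisted rate under an expected per-letter
distortion, with a weak converse, and it is a one-way form of Touchette's quantum
information cost \cite{Touchette}. Exponential strong converses are known for
state redistribution \cite{LWD}, where the target is a pure state, and for blind
compression \cite{Kuroiwa}, where the decoder has no side information. For
classical inputs, Suruga \cite{Suruga} proves one at a rate given by the number
of distinct rows of the function, and Jain and Kundu \cite{JK} prove a direct
product theorem for anchored distributions with a loss in rate. To our knowledge
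none was known for general sources with side information and general tasks. As
for the comparison with merging, a statement of this kind for BB84 measurements
on maximally mixed qubits follows from entanglement sampling \cite{DFW}. The
single-copy entanglement cost of measurements is studied in \cite{BBKW}, and a
related algebraic formula for bipartite unitaries appears in \cite{WSM}.

Our converse is a change of measure argument in the spirit of \cite{TW}: we
condition on an unlikely event in which the code does well, and extract a good
one-letter scheme. The difficulty is that conditioning on Bob's outcomes creates
correlations that Alice could not have produced. We remove them with a remainder
term for the monotonicity of relative entropy (Lemma~\ref{lem:filter}), which
moves Bob's postselection to Alice's side. Its proof uses the resolvent form of
relative entropy \cite{Kosaki,CV}. The idea of controlling postselected states by
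resolvents comes from recent work on parallel repetition of entangled games, for
which see \cite{OpenAI,Jain}. The final sampling step is that of Impagliazzo and
Kabanets \cite{IK}.

All systems are finite dimensional, and standard facts are taken from
\cite{WildeBook,Tomamichel}. Entropies and the relative entropy $D$ are in bits.
We write $|X|$ for the dimension of $X$, $\pi^X$ for its maximally mixed state,
and $X_S$ for the copies of $X$ indexed by $S\subseteq[n]=\{1,\ldots,n\}$. A unit
vector and its density operator have the same symbol, superscripts denote
marginals, and identity operators are usually left out. Negative powers are taken
on the support. Two facts are used repeatedly.
\begin{itemize}
\item \emph{Uhlmann's theorem.} If pure states on $XP$ and $XP'$ have
$X$-marginals within $\beta$ in trace norm, then, after an ancilla is added to
$P'$, an isometry $P\to P'$ takes the first to within $2\sqrt\beta$ of the
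second.
\item \emph{Continuity} \cite{AFW}. If two states on $RG$ are within $x$ in trace
norm, their values of $H(R|G)$ differ by at most
$f(x)=2x\log|R|+(1+x)\log(1+x)-x\log x$. The function $f$ is concave and
increasing and does not depend on $|G|$.
\end{itemize}

\section{Problem Statement}

Let $\phi^{RAB}$ be a purification of $\rho^{AB}$. Entropies without a subscript
are evaluated on $\phi$ unless another state is indicated. Let
$\Lambda=\{\Lambda_z\}_z$ be a POVM on $AB$ with finitely many outcomes. The case
considered in \cite{HM} is
\begin{align}
\Lambda_z=\sum_{u,v:\,g(u,v)=z}\Lambda^A_u\otimes\Lambda^B_v,\label{eq:function}
\end{align}
but we allow any $\Lambda$. The ideal measurement produces the state
$\theta_\Lambda=\sum_z\Tr_{AB}\{\Lambda_z\phi\}\otimes|z\rangle\langle z|$ on
$RZ$.

In a \emph{protocol} of length $n$, Alice and Bob hold $A^n$ and $B^n$ of
$\phi^{\otimes n}$ and share a further state that is independent of the source.
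Alice applies an instrument to her systems and sends the outcome $M$. Bob applies
an arbitrary channel to $M$, $B^n$, and his part $T$ of the shared state, with
output $Z^n$. For $r,e\geq0$ we consider two restrictions.
\begin{itemize}
\item An \emph{$r$-bit protocol} has $|M|\leq2^{nr}$. The shared state is
arbitrary.
\item An \emph{$e$-ebit protocol} shares only common randomness and a maximally
entangled state of Schmidt rank at most $2^{ne}$. The sizes of the message and of
the common randomness are arbitrary.
\end{itemize}
The protocols of \cite{HM} satisfy both restrictions, with $e=0$. By
teleportation, $r$-bit protocols also cover quantum messages of $nr/2$ qubits.

When the task is to simulate $\Lambda$, the output $Z^n$ is classical, and the
protocol implements a POVM $\{\tilde\Lambda_{z^n}\}$ on $A^nB^n$. Let $\theta_n$
be the resulting state of $R^nZ^n$ and $\omega=(\rho^{AB})^{\otimes n}$. The
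error is the criterion of \cite{Winter,WHBH,HM}, scaled to lie in $[0,1]$:
\begin{align}
\epsilon_n=\frac12\sum_{z^n}\left\|\sqrt\omega\,
(\tilde\Lambda_{z^n}-\Lambda_{z_1}\otimes\cdots\otimes\Lambda_{z_n})
\sqrt\omega\right\|_1
=\frac12\left\|\theta_n-\theta_\Lambda^{\otimes n}\right\|_1.\label{eq:error}
\end{align}
A sequence of protocols is a \emph{faithful simulation} if $\epsilon_n\to0$. A
class of protocols \emph{fails exponentially} if there are $c>0$ and $n_0$ such
that $\epsilon_n\geq1-2^{-cn}$ for every protocol in the class with $n\geq n_0$.

The following definition leaves out how information reaches Bob. It also allows
an output $Y$ at Alice and quantum outputs, which we need for Wyner--Ziv coding.
For measurement simulation $Y$ is trivial.

\begin{definition}
Fix systems $Y$ and $Z$. A \emph{scheme} of length $n$ consists of an isometry
$V:A^n\to EQ$, where $E=Y^nE_0$, and a channel $\mathcal D:QB^n\to Z^n$. The
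finite dimensions of $E_0$ and $Q$ are arbitrary. With $\psi=V\phi^{\otimes n}$,
the \emph{output} is the marginal of $\mathcal D(\psi)$ on $R^nY^nZ^n$. For $n=1$
the \emph{cost} is
\begin{align}
I(Q;R|B)_\psi=H(R|B)+H(R|E)_\psi=I(A;R)-I(E;R)_\psi.\label{eq:cost}
\end{align}
\end{definition}

The equalities in (\ref{eq:cost}) hold because $\phi$ and $\psi$ are pure. Every
protocol, including one in which Alice's instrument also outputs $Y^n$, is a
scheme: take $Q=MT$, and put a copy of $M$ and all purifying systems in $E$.
One-letter schemes can be time-shared by placing a copy of the time-sharing
variable in each of $E$ and $Q$. This averages both the outputs and the costs.

We define
\begin{align}
H_\Lambda=\lim_{\epsilon\downarrow0}\ \inf\left\{I(Q;R|B)_\psi:
\|\theta-\theta_\Lambda\|_1\leq\epsilon\right\},\label{eq:HL}
\end{align}
where the infimum is over one-letter schemes and $\theta$ is the output. The
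choice $Q=A$ shows that $H_\Lambda\leq I(A;R)$.

\begin{thm}\label{thm:main}
Let $\rho^{AB}$ be any state and $\Lambda$ any POVM on $AB$.
\begin{enumerate}
\item[(a)] If $r<H_\Lambda$, then $r$-bit protocols fail exponentially.
\item[(b)] If $e<H_\Lambda-H(A)$, then $e$-ebit protocols fail exponentially.
\item[(c)] If $r>H_\Lambda$, there are $r$-bit protocols, using shared
entanglement, for which $\epsilon_n$ tends to zero exponentially fast.
\end{enumerate}
\end{thm}

\begin{example}\label{ex:classical}
Let $\rho^{AB}=\sum p(u,v)|u,v\rangle\langle u,v|$, and let $\Lambda$ be
(\ref{eq:function}) with both measurements in the standard basis. If $P$ is the
probability that Bob gets all $n$ values of $g$ right, then
$1-\epsilon_n\leq P\leq(1-\epsilon_n^2)^{1/2}$. The first inequality holds
because correctness can be tested on $R^nZ^n$. For the second, the root fidelity
of $\theta_n$ and $\theta_\Lambda^{\otimes n}$ is
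$\sum\|\tilde\Lambda_{z^n}^{1/2}\omega\Lambda_{z^n}\|_1
\geq\sum\Tr\{\tilde\Lambda_{z^n}\omega\Lambda_{z^n}\}=P$.
Further, $I(Q;R|B)\geq I(Q;U|V)$, with equality if Alice first measures $u$. So
$H_\Lambda$ is the limit, as the error probability tends to zero, of the infimum
of $I(Q;U|V)$ over encodings of $u$ into quantum states from which Bob can
compute $g$. This is the Orlitsky--Roche expression with a quantum auxiliary
variable. Below it $P$ is exponentially small, for every $p(u,v)$ and any amount
of entanglement.
\end{example}

Parts (a) and (b) of Theorem~\ref{thm:main} follow from a statement about
distortion. For a Hermitian operator $\Delta$ on $RYZ$ let
\begin{align*}
d(r)=\inf\left\{\Tr\{\Delta\theta\}:\theta\text{ is the output of a one-letter
scheme of cost at most }r\right\}.
\end{align*}
By \cite[Theorem 4]{KW}, for $r>0$ this is the entanglement-assisted
distortion-rate function at $r$ bits, or $r/2$ qubits, per copy. It is convex,
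and hence continuous for $r>0$.

\begin{thm}\label{thm:wz}
Let $0\leq r<r'$ and $d_0<d(r')$. There are $c>0$ and $n_0$ such that the
following holds for $n\geq n_0$. Run any $r$-bit protocol, or any $e$-ebit
protocol with $e+H(A)\leq r$, and let $\Delta_i$ be the result of measuring the
observable $\Delta$ on $R_iY_iZ_i$. Then
\begin{align*}
\Pr\left\{\frac1n\sum_{i=1}^n\Delta_i\leq d_0\right\}\leq2^{-cn}.
\end{align*}
\end{thm}

We next evaluate $H_\Lambda$. Let $\mathcal A$ be the algebra of operators on $A$
generated by the blocks $\langle b|\Lambda_z|b'\rangle$, where
$|b\rangle,|b'\rangle$ run through a basis of $B$. It contains $I$ and is closed
under adjoints, so there is a decomposition
\begin{align}
\mathcal H_A=\bigoplus_j\mathcal H_{L_j}\otimes\mathcal H_{K_j},\qquad
\mathcal A=\bigoplus_j\mathcal B(\mathcal H_{L_j})\otimes I^{K_j}.
\label{eq:algebra}
\end{align}
Let $JL$ denote the system obtained from $A$ by measuring $j$ and discarding
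$K_j$. We call $\Lambda$ \emph{irreducible} if $\mathcal A$ contains all
operators on $A$.

\begin{thm}\label{thm:closed}
If $\rho^{AB}$ has full rank and $\Lambda$ is projective, then
\begin{align}
H_\Lambda=I(JL;R|B).\label{eq:closed}
\end{align}
Under these assumptions we have in particular the following.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda$ is given by (\ref{eq:function}), where the
$\Lambda_u^A$ and $\Lambda_v^B$ are nonzero projectors. Let $W$ be the result of
the coarser measurement on $A$ that identifies $u$ and $u'$ when
$g(u,\cdot)=g(u',\cdot)$. For $r>I(W;R|B)$ there is a faithful simulation with
$r$ bits per copy, common randomness, and no entanglement. For $r<I(W;R|B)$,
$r$-bit protocols fail exponentially.
\item[(b)] Suppose that $\Lambda$ is irreducible. There is a faithful simulation
with $r$ bits and $e\geq0$ ebits per copy if
\begin{align*}
r>I(A;R)\quad\text{and}\quad e>H(A|B).
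\end{align*}
If either inequality is strictly reversed, such protocols fail exponentially.
\end{enumerate}
\end{thm}

Thus, with classical resources alone, an irreducible projective measurement on a
full-rank state has optimal rate $I(A;R)$ if $H(A|B)<0$, and cannot be simulated
at any rate if $H(A|B)>0$.

\begin{example}
For $|A|=|B|$ the swap test projects onto the symmetric and antisymmetric
subspaces. The blocks of the swap operator are the matrix units, so the test is
irreducible. It produces one bit per copy, but on the maximally mixed state it
requires $2\log|A|$ bits and $\log|A|$ ebits per copy, the same as teleporting
$A$.
\end{example}

\begin{example}
If $|B|\geq2$, then $\{\Pi,I-\Pi\}$ is irreducible for almost every projector
$\Pi$ of rank $\lfloor|A||B|/2\rfloor$. Indeed, a reducible $\Pi$ commutes with
$P\otimes I$ for some projector $P\neq0,I$ on $A$. Let $P$ and $I-P$ have ranks
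$a_1$ and $a_2$, and let $\Pi$ have rank $k_i$ and corank $l_i$ in the two
resulting blocks. Such pairs $(P,\Pi)$ form a manifold of real dimension
$2(a_1a_2+k_1l_1+k_2l_2)$, while all $\Pi$ form one of dimension
$2(k_1+k_2)(l_1+l_2)$. The integers $k_1-l_1$ and $k_2-l_2$ have sum $0$ or $-1$,
so their product is at most zero, and
\begin{align*}
2(k_1l_2+k_2l_1)=a_1a_2|B|^2-(k_1-l_1)(k_2-l_2)>2a_1a_2.
\end{align*}
The reducible projectors therefore have measure zero. By grouping outcomes, the
measurement in almost every orthonormal basis of $AB$ is irreducible too.
\end{example}

Finally, suppose that $A=A^{(1)}\cdots A^{(m)}$ is divided among $m$ senders, and
write $A^{(S)}$ for the systems of $S\subseteq[m]$. Sender $i$ shares $e_i\geq0$
ebits per copy with Bob and sends him one classical message of any size. All
nodes may share common randomness.

\begin{thm}\label{thm:network}
Let $\rho^{AB}$ have full rank, and let $\Lambda$ be projective and irreducible.
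There is a faithful simulation in this network if
\begin{align}
\sum_{i\in S}e_i>H(A^{(S)}|A^{(S^c)}B)\qquad
\text{for all nonempty }S\subseteq[m].\label{eq:network}
\end{align}
If one of these inequalities is strictly reversed, the protocols with these rates
fail exponentially.
\end{thm}

\section{Proof of Theorem \ref{thm:wz}}

We will condition on the results of measuring $\Delta$ on a small set of letters,
and show that the remaining letters still do no better than a one-letter scheme.
There are four things to prove.
\begin{enumerate}
\item A change of measure can be moved to a subsystem if little relative entropy
is lost.
\item A postselected scheme yields a one-letter scheme without postselection.
\item Limited resources leave Bob uncertain about the reference.
\item Low distortion is exponentially unlikely.
\end{enumerate}

\subsubsection{A change of measure can be moved to a subsystem}

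For probability distributions, the loss of relative entropy under marginalization
from $RG$ to $G$ equals $D(\tau^{RG}\|\sigma^{R|G}\tau^G)$. If it is small,
$\tau$ is close to a reweighting of $\sigma$ by a function of $G$. The quantum
version is as follows.

\begin{lem}\label{lem:filter}
Let $\tau$ and $\sigma$ be states on $RG$ with $\tau\leq\lambda\sigma$. There is a
completely positive map $\Phi$ on $G$, determined by $\tau^G$ and $\sigma^G$
alone, such that $\Phi(\sigma^G)=\tau^G$, $\Phi^\dagger(I)\leq\lambda I$, and
\begin{align}
\|\tau-(\mathrm{id}^R\otimes\Phi)(\sigma)\|_1
\leq2\sqrt{D(\tau\|\sigma)-D(\tau^G\|\sigma^G)}.\label{eq:filter}
\end{align}
\end{lem}

\begin{proof}
Write $\sigma=\sum_a\sigma_a|a\rangle\langle a|$ and
$\tau=\sum_b\tau_b|b\rangle\langle b|$, with sums over the positive eigenvalues.
Since $\supp\tau\subseteq\supp\sigma$, we have
$\sum_a|a\rangle\langle a|b\rangle=|b\rangle$. For $t>0$ the operator
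\begin{align*}
O_t=\sum_{a,b}\frac{\tau_b}{\sigma_a+t\tau_b}\,
|a\rangle\langle a|b\rangle\langle b|
\end{align*}
therefore satisfies $\sigma O_t+tO_t\tau=\tau$. Put
\begin{align*}
h(t)=\Tr\{O_t^\dagger\tau\}
=\sum_{a,b}|\langle a|b\rangle|^2\frac{\tau_b^2}{\sigma_a+t\tau_b}.
\end{align*}
Completing the square gives, for every operator $O$,
\begin{align}
&\Tr\{O^\dagger\sigma O\}+t\Tr\{O\tau O^\dagger\}
-2\,\mathrm{Re}\Tr\{O^\dagger\tau\}\nonumber\\
&\qquad=\|\sigma^{1/2}(O-O_t)\|_2^2+t\|(O-O_t)\tau^{1/2}\|_2^2-h(t).
\label{eq:square}
\end{align}
Define $\bar O_t$ and $\bar h(t)$ in the same way from $\tau^G$ and $\sigma^G$.
For $O=I^R\otimes\bar O_t$ the left side of (\ref{eq:square}) involves only the
marginals on $G$, and so equals $-\bar h(t)$. Hence
$\|\sigma^{1/2}(\bar O_t-O_t)\|_2^2\leq h(t)-\bar h(t)$. As $t_0\to\infty$,
\begin{align*}
\int_0^{t_0}h(t)\,dt
=\sum_{a,b}|\langle a|b\rangle|^2\tau_b\ln\left(1+\frac{t_0\tau_b}{\sigma_a}\right)
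=\ln t_0+D(\tau\|\sigma)\ln2+o(1),
\end{align*}
and likewise for $\bar h$. Since $\ln2<1$,
\begin{align}
\int_0^\infty\|\sigma^{1/2}(\bar O_t-O_t)\|_2^2\,dt
\leq D(\tau\|\sigma)-D(\tau^G\|\sigma^G).\label{eq:L2}
\end{align}

Next,
\begin{align*}
\int_0^\infty\langle b|O_t^\dagger\sigma O_t|b'\rangle\,dt
=\sum_a\langle b|a\rangle\langle a|b'\rangle\int_0^\infty
\frac{\sigma_a\tau_b\tau_{b'}\,dt}{(\sigma_a+t\tau_b)(\sigma_a+t\tau_{b'})}.
\end{align*}
The substitution $t=\sigma_as$ shows that the last integral does not depend on
$a$, and it equals $\tau_b$ when $b=b'$. The sum over $a$ then gives
$\langle b|b'\rangle$, so
\begin{align}
\int_0^\infty O_t^\dagger\sigma O_t\,dt=\tau.\label{eq:reproduce}
\end{align}
We define $\Phi(x)=\int_0^\infty\bar O_t^\dagger x\bar O_t\,dt$. The integral
converges because $\bar O_t$ is bounded and decays as $1/t$. By
(\ref{eq:reproduce}) for the marginals, $\Phi(\sigma^G)=\tau^G$. Consequently
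$x_t=\sigma^{1/2}O_t$ and $y_t=\sigma^{1/2}\bar O_t$ satisfy
$\int\|x_t\|_2^2\,dt=\int\|y_t\|_2^2\,dt=1$. Now
\begin{align*}
\|\tau-(\mathrm{id}\otimes\Phi)(\sigma)\|_1
=\left\|\int_0^\infty(x_t^\dagger x_t-y_t^\dagger y_t)\,dt\right\|_1
\leq\int_0^\infty\|x_t-y_t\|_2\,(\|x_t\|_2+\|y_t\|_2)\,dt,
\end{align*}
and (\ref{eq:filter}) follows from Cauchy--Schwarz and (\ref{eq:L2}).

Finally, expand $\bar O_t\bar O_t^\dagger$ over the eigenvectors of $\tau^G$, and
in each term rescale $t$ by the corresponding eigenvalue. This gives
\begin{align*}
\Phi^\dagger(I)=\int_0^\infty\bar O_t\bar O_t^\dagger\,dt
=\int_0^\infty(\sigma^G+s)^{-1}\tau^G(\sigma^G+s)^{-1}ds
\leq\lambda\int_0^\infty\sigma^G(\sigma^G+s)^{-2}ds\leq\lambda I.
\end{align*}
\end{proof}

\subsubsection{A postselected scheme yields a one-letter scheme}

Let $\nu(\delta)=5\delta^{1/8}+f(6\delta^{1/4})$. This depends only on $\delta$
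and $|R|$, and tends to zero with $\delta$.

\begin{lem}\label{lem:extract}
Let $V:A^k\to EQ$ be an isometry with $E=Y^kE_0$, and let
$\psi=V\phi^{\otimes k}$. Let $\Theta:QB^k\to F=Z^kF_0$ satisfy
$\Theta^\dagger\Theta\leq I$. Suppose that $p=\|\Theta\psi\|^2\geq2^{-\delta k}$
with $0<\delta\leq1$, and put $\tau=\Theta\psi/\sqrt p$. Then there is a
one-letter scheme whose output is within $\nu(\delta)$ of
$\frac1k\sum_j\tau^{R_jY_jZ_j}$ in trace norm and whose cost is at most
\begin{align*}
H(R|B)-\frac1kH(R^k|F)_\tau+\nu(\delta).
\end{align*}
\end{lem}

\begin{proof}
Choose an ordering of $[k]$ and a position in it, uniformly and independently.
Let $j$ be the letter in that position, $S$ the set of earlier letters, and
$G=ER_S$. Since $\Theta$ is a contraction acting outside $R^kE$, we have
$\tau^{R^kE}\leq p^{-1}\psi^{R^kE}$. The quantities
\begin{align*}
a=D(\tau^{R_jG}\|\psi^{R_jG})-D(\tau^G\|\psi^G)\geq0
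\end{align*}
telescope along each ordering, so
\begin{align}
\E a\leq\frac1kD(\tau^{R^kE}\|\psi^{R^kE})\leq\delta.\label{eq:Ea}
\end{align}

Apply Lemma~\ref{lem:filter} to $\tau^{R_jG}$ and $\psi^{R_jG}$. The resulting
map $\Phi_S$ depends on $S$ but \emph{not on $j$}. Write
$\Phi_S(x)=\Tr_{G'}\{\Gamma_Sx\Gamma_S^\dagger\}$ with $\Gamma_S:G\to GG'$. Then
$\Gamma_S^\dagger\Gamma_S\leq p^{-1}I$, the vector $\xi=\Gamma_S\psi$ has norm
one, and
\begin{align}
\|\xi^{R_jG}-\tau^{R_jG}\|_1\leq2\sqrt a.\label{eq:xitau}
\end{align}

We now replace the filter $\Gamma_S$ by an isometry on one letter. Neither $V$
nor $\Gamma_S$ acts on $R_{S^c}B_{S^c}$. Hence, with $l=|S^c|$,
\begin{align*}
\xi^{R_{S^c}B_{S^c}}\leq p^{-1}(\phi^{RB})^{\otimes l}.
\end{align*}
Relative entropy with respect to a product state is superadditive, so
$\sum_{i\notin S}D(\xi^{R_iB_i}\|\phi^{RB})\leq\delta k$. Given $S$, the state
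$\xi$ is fixed and $j$ is uniform on $S^c$. Also, $l$ is uniform on $[k]$. For
$\beta=\|\xi^{R_jB_j}-\phi^{RB}\|_1$, the inequalities of Pinsker and Jensen thus
give
\begin{align}
\E\beta\leq\frac1k\sum_{l=1}^k\sqrt{\frac{2\delta k}{l}}\leq3\sqrt\delta.
\label{eq:Ebeta}
\end{align}
Identify $R_jB_j$ with $RB$, and let $Q'$ consist of all systems of $\xi$ other
than $R_j$, $B_j$, and $G$, together with an ancilla. The state $\phi^{RB}$ is
purified by $A$. By Uhlmann's theorem there is therefore an isometry
$V':A\to GQ'$ such that $\chi=V'\phi$ is within $2\sqrt\beta$ of $\xi$. Put
$\kappa=\|\chi^{RG}-\tau^{R_jG}\|_1$. By (\ref{eq:Ea})--(\ref{eq:Ebeta}),
\begin{align}
\E\kappa\leq\E\left[2\sqrt a+2\sqrt\beta\right]\leq6\delta^{1/4}.
\label{eq:Ekappa}
\end{align}

We use $V'$ as the encoder, with $G$ as the system kept by Alice and $Y_j$ as her
output. In $\chi$ the system $Q'B$ purifies $RG$, and in $\tau$ the system
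$FR_{S^c\setminus\{j\}}$ purifies $R_jG$. By Uhlmann's theorem again, Bob has an
isometry on $Q'B$ that takes $\chi$ to within $2\sqrt\kappa$ of $\tau$, up to an
ancilla. He applies it and keeps $Z_j$. The output of this scheme is within
$2\sqrt\kappa$ of $\tau^{R_jY_jZ_j}$. By (\ref{eq:cost}) and continuity its cost
is
\begin{align*}
H(R|B)+H(R|G)_\chi\leq H(R|B)+H(R_j|ER_S)_\tau+f(\kappa).
\end{align*}
The chain rule and the purity of $\tau^{R^kEF}$ give
\begin{align*}
\E H(R_j|ER_S)_\tau=\frac1kH(R^k|E)_\tau=-\frac1kH(R^k|F)_\tau.
\end{align*}
Time-sharing over $(S,j)$ proves the lemma, by (\ref{eq:Ekappa}) and the
concavity of $f$ and of the square root.
\end{proof}

\subsubsection{Limited resources leave Bob uncertain about the reference}

Lemma~\ref{lem:extract} calls for a bound on Bob's entropy after postselection,
and for this we use R\'enyi entropy. For $1<\alpha<2$ and positive operators with
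$\supp\mu\subseteq\supp\sigma$, let
\begin{align*}
\Xi_\alpha(\mu\|\sigma)&=\Tr\left\{\left(\sigma^{\frac{1-\alpha}{2\alpha}}\mu\,
\sigma^{\frac{1-\alpha}{2\alpha}}\right)^\alpha\right\},&
H_\alpha(R|F)_\mu&=-\frac1{\alpha-1}\log\min_{\sigma^F}
\Xi_\alpha(\mu^{RF}\|I^R\otimes\sigma^F),
\end{align*}
where the minimum is over states. The function $\Xi_\alpha$ is increasing in
$\mu$, multiplicative on tensor products, additive on direct sums, and
nonincreasing when a channel is applied to both arguments. For a state $\mu$ we
have $H_\alpha(R|F)_\mu\leq H(R|F)_\mu$, and
$\frac1{\alpha-1}\log\Xi_\alpha(\mu\|\sigma)\to D(\mu\|\sigma)$ as
$\alpha\downarrow1$ \cite{Tomamichel}.

\begin{lem}\label{lem:resource}
There is a function $\gamma$, depending only on $\phi$, with
$\gamma(\alpha)\to0$ as $\alpha\downarrow1$, such that every protocol in
Theorem~\ref{thm:wz} satisfies
\begin{align*}
H_\alpha(R^n|QB^n)_\psi\geq n\left(H(R|B)-r-\gamma(\alpha)\right).
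\end{align*}
\end{lem}

\begin{proof}
Write $\psi^{R^nQB^n}=\sum_mp_m|m\rangle\langle m|\otimes\psi_m^{R^nTB^n}$. For an
$e$-ebit protocol we include the common randomness in $m$, so that
$\psi^T=\pi^T$ and $|T|\leq2^{ne}$. Alice does not act on $R^nTB^n$, so
$\sum_mp_m\psi_m=(\phi^{RB})^{\otimes n}\otimes\psi^T$. Let
$\sigma_0=\psi^T\otimes(\rho^B)^{\otimes n}$.

For an $r$-bit protocol take $\sigma=\pi^M\otimes\sigma_0$. Positive operators
satisfy $\sum_m\Tr x_m^\alpha\leq\Tr(\sum_mx_m)^\alpha$, so
\begin{align*}
\Xi_\alpha(\psi^{R^nQB^n}\|I\otimes\sigma)
=|M|^{\alpha-1}\sum_m\Xi_\alpha(p_m\psi_m\|I\otimes\sigma_0)
\leq2^{nr(\alpha-1)}\,\Xi_\alpha(\phi^{RB}\|I\otimes\rho^B)^n.
\end{align*}
The claim follows since $D(\phi^{RB}\|I\otimes\rho^B)=-H(R|B)$.

For an $e$-ebit protocol take $\sigma=\sum_mp_m|m\rangle\langle m|\otimes\sigma_0$.
By $\Tr x^\alpha\leq(\Tr x)^\alpha$ and Jensen's inequality,
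\begin{align*}
\Xi_\alpha(\psi^{R^nQB^n}\|I\otimes\sigma)
&\leq\sum_mp_m\left(\Tr\left\{\psi_m\sigma_0^{\frac{1-\alpha}\alpha}\right\}
\right)^\alpha
\leq\sum_mp_m\Tr\{\psi_m\sigma_0^{1-\alpha}\}\\
&=\Tr\sigma_0^{2-\alpha}
\leq2^{ne(\alpha-1)}\left(\Tr\{(\rho^B)^{2-\alpha}\}\right)^n.
\end{align*}
Here $\frac1{\alpha-1}\log\Tr\{(\rho^B)^{2-\alpha}\}\to H(B)$, and
$-H(B)-e=H(R|B)-H(A)-e\geq H(R|B)-r$.
\end{proof}

\subsubsection{Low distortion is exponentially unlikely}

After an affine change of $\Delta$ and $d_0$ we may assume that
$0\leq\Delta\leq I$. Put $X_i=1-\Delta_i$, $w=1-d(r')$, and $\eta=d(r')-d_0>0$.
Each $X_i$ takes at most $N=|R||Y||Z|$ values, all in $[0,1]$. We have to bound
the probability of the event $\mathcal E$ that $\frac1n\sum_iX_i\geq w+\eta$, and
we may assume that $w+\eta\leq1$.

We claim that there is $\delta\in(0,\frac12]$, independent of $n$ and of the
protocol, such that
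\begin{align}
\frac1{n-|C|}\sum_{j\notin C}\E[X_j\,|\,X_C=x_C]\leq w+\frac\eta3
\label{eq:conditional}
\end{align}
whenever $C\subseteq[n]$, $|C|\leq\delta n$, and
$p=\Pr\{X_C=x_C\}\geq2^{-\delta n}$.

To see this, let $k=n-|C|$. Regard the preparation of the letters in $C$ as part
of the encoder, and give $R_CY_CB_C$ to Bob. Then $\psi$ is obtained from
$\phi^{\otimes k}$ by an isometry from $A_{C^c}$ to the two systems $Y_{C^c}E_0$
and $QR_CY_CB_C$. Let $\Theta$ be an isometric dilation of $\mathcal D$, followed
by the projector on $R_CY_CZ_C$ belonging to $x_C$. It acts only on systems that
Bob now holds, and $\|\Theta\psi\|^2=p\geq2^{-2\delta k}$. So
Lemma~\ref{lem:extract} applies, with $2\delta$ in place of $\delta$.

To bound the cost, let $\sigma$ attain $H_\alpha(R^n|QB^n)_\psi$, and let
$\sigma'=\pi^{R_CY_C}\otimes\sigma$. We use the general inequality
\begin{align}
\mu^{XP}\leq|X|^2\,\pi^X\otimes\mu^P\label{eq:twirl}
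\end{align}
with $X=Y_C$. We also apply the instrument
$\{\Theta,\sqrt{I-\Theta^\dagger\Theta}\}$ and drop its second branch. This gives
\begin{align*}
p^\alpha\,\Xi_\alpha(\tau^{R_{C^c}F}\|I\otimes\Theta\sigma'\Theta^\dagger)
&\leq\Xi_\alpha(\psi^{R^nY_CQB^n}\|I^{R_{C^c}}\otimes\sigma')\\
&\leq|R_C|^{\alpha-1}|Y_C|^{2\alpha}\,
\Xi_\alpha(\psi^{R^nQB^n}\|I^{R^n}\otimes\sigma).
\end{align*}
The operator $\Theta\sigma'\Theta^\dagger$ has trace at most one, so normalizing
it can only decrease the left side. With
$k_\alpha=\frac\alpha{\alpha-1}(1+2\log(|R||Y|))$, Lemma~\ref{lem:resource} now
gives
\begin{align*}
H(R_{C^c}|F)_\tau\geq H_\alpha(R_{C^c}|F)_\tau
\geq n\left(H(R|B)-r-\gamma(\alpha)-k_\alpha\delta\right).
\end{align*}
The scheme of Lemma~\ref{lem:extract} thus has cost at most
\begin{align*}
H(R|B)-\frac nk\left(H(R|B)-r-\gamma(\alpha)-k_\alpha\delta\right)+\nu(2\delta),
\qquad\text{where }1\leq\frac nk\leq1+2\delta.
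\end{align*}
First fix $\alpha$ with $r+\gamma(\alpha)<r'$. Then fix $\delta$ so small that
this cost is at most $r'$ and $\nu(2\delta)\leq\eta/3$. The output $\theta$ of the
scheme satisfies $\Tr\{(I-\Delta)\theta\}\leq w$ by the definition of $d(r')$.
Since $\E[X_j|X_C=x_C]=\Tr\{(I-\Delta)\tau^{R_jY_jZ_j}\}$, this proves
(\ref{eq:conditional}).

Now draw $j_1,\ldots,j_m$ from $[n]$ uniformly without replacement, where
$m\leq n\min\{\delta,\eta/3\}$, and let $P_l=\E[X_{j_1}\cdots X_{j_l}]$, with
$P_0=1$. For a set $C$ of size $l$, the values $x_C$ of probability less than
$2^{-\delta n}$ have total probability at most $N^l2^{-\delta n}$. So
(\ref{eq:conditional}) gives $P_{l+1}\leq(w+\eta/3)P_l+N^l2^{-\delta n}$ for
$l<m$, and hence
\begin{align*}
P_m\leq(w+\eta/3)^m+mN^m2^{-\delta n}.
\end{align*}
On $\mathcal E$, the values not yet drawn have mean at least
$w+\eta-m/n\geq w+2\eta/3$ at every draw. Therefore
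$P_m\geq\Pr\{\mathcal E\}(w+2\eta/3)^m$, and
\begin{align*}
\Pr\{\mathcal E\}\leq\left(1-\frac\eta3\right)^m
+m\left(\frac{3N}{2\eta}\right)^m2^{-\delta n}.
\end{align*}
Take $m=\lfloor\zeta n\rfloor$ with $0<\zeta\leq\min\{\delta,\eta/3\}$ and
$\zeta\log(3N/(2\eta))\leq\delta/2$. Both terms are then exponentially small in
$n$, which proves Theorem~\ref{thm:wz}.

\section{Proof of Theorem \ref{thm:main}}
\setcounter{subsubsection}{0}

\subsubsection{Simulation fails below the threshold}

In case (b) put $r=e+H(A)$, so that $r<H_\Lambda$ in both (a) and (b). Choose
$r'$ with $r<r'<H_\Lambda$. The outputs of one-letter schemes of cost at most
$r'$ form a convex set, and by (\ref{eq:HL}) its closure does not contain
$\theta_\Lambda$. A separating hyperplane gives a Hermitian $\Delta$ on $RZ$ and
a number $d_0$ with
\begin{align*}
\Tr\{\Delta\theta_\Lambda\}<d_0<d(r').
\end{align*}
Consider the test on $R^nZ^n$ that accepts if $\frac1n\sum_i\Delta_i\leq d_0$. By
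Hoeffding's inequality it rejects $\theta_\Lambda^{\otimes n}$ with exponentially
small probability. By Theorem~\ref{thm:wz} it accepts $\theta_n$ with
exponentially small probability. In view of (\ref{eq:error}), this proves (a) and
(b).

\subsubsection{Every rate above the threshold is achievable}

We use the protocol of Anshu, Jain, and Warsi \cite{AJW}, which combines convex
splitting with position-based decoding. The limit in (\ref{eq:HL}) forces us to
change the one-letter scheme with $n$, so we need error bounds that do not depend
on $|Q|$.

Fix a one-letter scheme with output $\theta$, and let $I_1=I(Q;RB)_\psi$ and
$I_2=I(Q;B)_\psi$. Its cost is $I_1-I_2$. For $X\in\{B,RB\}$ put $\mu=\psi^{XQ}$,
$\mu_0=\phi^X\otimes\psi^Q$, and $m_X(s)=\Tr\{\mu^{1+s}\mu_0^{-s}\}$. Restricting
(\ref{eq:twirl}) to the support of $\phi^X$ shows that $\mu\leq\lambda\mu_0$,
where $\lambda$ depends only on $\phi$.

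Let $\mu$ and $\mu_0$ have positive eigenvalues $x_a$ and $y_b$ with eigenvectors
$|a\rangle$ and $|b\rangle$. Let $\ell$ be the random variable equal to
$\ln(x_a/y_b)$ with probability $x_a|\langle a|b\rangle|^2$. Then
$\E e^{s\ell}=m_X(s)$, $\E\ell=I(Q;X)_\psi\ln2$, $\E e^{-\ell}\leq1$, and
$\E e^\ell=\Tr\{\mu^2\mu_0^{-1}\}\leq\lambda$. For $|s|\leq1$ the power series
gives $e^{s\ell}\leq1+s\ell+s^2e^{|\ell|}$, and so
$m_X(s)\leq2^{sI(Q;X)_\psi}e^{(\lambda+1)s^2}$. Given $\eta>0$, we can therefore
fix $s\in(0,1)$, depending only on $\eta$ and $\phi$, such that
\begin{align}
m_{RB}(s)\leq2^{s(I_1+\eta/2)},\qquad m_B(-s)\leq2^{-s(I_2-\eta/2)}.
\label{eq:moments}
\end{align}

Let $N_1=\lceil2^{n(I_1-I_2+2\eta)}\rceil$, $N_2=\lceil2^{n(I_2-\eta)}\rceil$, and
$N=N_1N_2$. Bob holds $N$ slots, each in the state $(\psi^Q)^{\otimes n}$, and
Alice holds their purifications. The slots are divided into $N_1$ bins of size
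$N_2$. Let $\Omega_0$ be the initial state of $R^nB^n$ and the slots. Let
$\Omega_j$ be the state in which $R^nB^n$ and slot $j$ are in
$(\psi^{RBQ})^{\otimes n}$, while the other slots are as before. The convex
splitting bound \cite[Eq.~(5a)]{CG}, weakened by replacing the sandwiched R\'enyi
divergence by that of Petz, states that
\begin{align*}
\frac12\left\|\frac1N\sum_{j=1}^N\Omega_j-\Omega_0\right\|_1
\leq\left(N^{-s}m_{RB}(s)^n\right)^{1/(1+s)}.
\end{align*}
By (\ref{eq:moments}) this is at most $2^{-ns\eta/4}$. Alice holds a purification
of $\Omega_0$. By Uhlmann's theorem she can therefore measure an index $j$ in
such a way that the joint state is within $O(2^{-ns\eta/8})$ of
$\frac1N\sum_j|j\rangle\langle j|\otimes\Omega_j$. She sends the number of the
bin containing $j$.

Now take $X=B$. By \cite{Audenaert} there is a test $0\leq\Pi\leq I$ on $B^nQ^n$
with
\begin{align*}
\Tr\{(I-\Pi)\mu^{\otimes n}\}+(N_2-1)\Tr\{\Pi\mu_0^{\otimes n}\}
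\leq(N_2-1)^sm_B(-s)^n\leq2^{-ns\eta/2}.
\end{align*}
Bob forms the square-root measurement from the copies of this test that act on
$B^n$ and the slots of the bin. On $\Omega_j$, the Hayashi--Nagaoka inequality
\cite{HN} bounds the probability that he fails to find $j$ by four times the
quantity above. He then applies $\mathcal D^{\otimes n}$ to $B^n$ and the slot he
found. By gentle measurement, the output is within $O(2^{-ns\eta/8})$ of
$\theta^{\otimes n}$. The implied constants are absolute.

For each $n$, apply this to a one-letter scheme with cost at most
$H_\Lambda+\eta$ and $\|\theta-\theta_\Lambda\|_1\leq2^{-n}$. Measuring $Z$ does
not increase this distance, so we may take $Z$ classical. The message has
$\log N_1\leq n(H_\Lambda+3\eta)+1$, and
$\epsilon_n\leq O(2^{-ns\eta/8})+n2^{-n}$. Since $\eta$ is arbitrary, this proves
(c).

\section{Proof of Theorems \ref{thm:closed} and \ref{thm:network}}
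\setcounter{subsubsection}{0}

Let $\mathcal T(x)=\int uxu^\dagger du$, where the integral is over the unitary
group of $\mathcal A$ with Haar measure. In terms of (\ref{eq:algebra}), the
channel $\mathcal T$ measures $j$ and replaces $L_j$ by its maximally mixed
state. It is its own adjoint.

\subsubsection{It is enough to send $JL$}

Let $V$ map $|l\rangle|k\rangle$ in block $j$ to $|j,l\rangle^Q|j,k\rangle^E$. By
the definition of $\mathcal A$ we have
$\Lambda_z=\bigoplus_j\Lambda_{z,j}^{L_jB}\otimes I^{K_j}$. Bob thus reproduces
$\theta_\Lambda$ exactly by measuring $\{\Lambda_{z,j}\}_z$. The system $E$ and
the output of $\mathcal T$ can be converted into each other by channels, so
(\ref{eq:cost}) gives
\begin{align}
H_\Lambda\leq I(JL;R|B)=H(R|B)+H(R|A)_{\mathcal T(\phi)}.\label{eq:upper}
\end{align}

\subsubsection{No scheme is cheaper}

We show that what Alice keeps is almost a function of $\mathcal T(A)$. In the
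exact case this is the familiar fact that correctable sharp observables generate
a correctable algebra \cite{BKK}. We need a version that is uniform in $|Q|$ and
$|E|$.

Consider a one-letter scheme with $\|\theta-\theta_\Lambda\|_1\leq\epsilon$. We
may take the decoder to be a POVM $\{M_z\}$ on $QB$. Let
$\tilde\Lambda_z=V^\dagger M_zV$. If $\lambda_0>0$ is the least eigenvalue of
$\rho^{AB}$, then (\ref{eq:error}) gives
$\|\tilde\Lambda_z-\Lambda_z\|\leq\epsilon/\lambda_0$ in operator norm. Since
$M_z^2\leq M_z$ and $\Lambda_z^2=\Lambda_z$,
\begin{align*}
(M_zV-V\Lambda_z)^\dagger(M_zV-V\Lambda_z)
\leq\tilde\Lambda_z-\tilde\Lambda_z\Lambda_z-\Lambda_z\tilde\Lambda_z+\Lambda_z
\leq\frac{3\epsilon}{\lambda_0}I.
\end{align*}
Let $y$ be an operator on $RE$ with $\|y\|\leq1$, and let $x=V^\dagger yV$, which
acts on $RA$. As $y$ commutes with $M_z$,
\begin{align*}
\|[x\otimes I^B,\Lambda_z]\|
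=\|V^\dagger y(V\Lambda_z-M_zV)-(V\Lambda_z-M_zV)^\dagger yV\|
\leq2\sqrt{3\epsilon/\lambda_0}.
\end{align*}
Taking matrix elements on $B$ gives the same bound for the commutator of $x$ with
each generator $\langle b|\Lambda_z|b'\rangle$ of $\mathcal A$. Fix a linear
basis of $\mathcal A$ consisting of products of generators. The unitaries of
$\mathcal A$ have bounded coefficients in this basis. The Leibniz rule then gives
$\|[x,u]\|\leq c_0\sqrt\epsilon$ for every unitary $u\in\mathcal A$, where $c_0$
depends only on $\Lambda$ and $\lambda_0$. Averaging over $u$,
\begin{align*}
\|x-\mathcal T(x)\|\leq c_0\sqrt\epsilon.
\end{align*}
Let $\mathcal C(\cdot)=\Tr_Q\{V\cdot V^\dagger\}$. Since $y$ was arbitrary, the
duality of the operator and trace norms gives
\begin{align*}
\|\mathcal C(\phi^{RA})-\mathcal C(\mathcal T(\phi^{RA}))\|_1
\leq c_0\sqrt\epsilon.
\end{align*}
By continuity and data processing,
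$H(R|E)_\psi\geq H(R|A)_{\mathcal T(\phi)}-f(c_0\sqrt\epsilon)$. We insert this
in (\ref{eq:cost}) and let $\epsilon\to0$. Together with (\ref{eq:upper}) this
proves (\ref{eq:closed}).

\subsubsection{The two special cases}

In case (a) the algebra $\mathcal A$ is generated by the projectors
$\sum_{u:g(u,v)=z}\Lambda_u^A$, for all $v$ and $z$. Its minimal projectors are
those of the measurement $W$. So $J=W$, the system $L$ is trivial, and
$H_\Lambda=I(W;R|B)$. Measurement compression with quantum side information
\cite{WHBH} uses common randomness and any rate above $I(W;R|B)$ to give Bob
$W^n$, with the state of $R^nB^nW^n$ asymptotically correct in trace norm. Bob
then measures $V^n$ and evaluates $g$. The converse is Theorem~\ref{thm:main}(a).

In case (b) we have $JL=A$. Hence $H_\Lambda=I(A;R)$ and
$H_\Lambda-H(A)=H(A|B)$, and the converses are Theorem~\ref{thm:main}(a) and (b).
State merging \cite{HOW} transfers $A^n$ to Bob with vanishing error on
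$\phi^{\otimes n}$, using one-way communication at any rate above $I(A;R)$ and
any nonnegative ebit rate above $H(A|B)$. Bob then performs the measurement
himself. This completes the proof of Theorem~\ref{thm:closed}.

\subsubsection{The cut-set bounds are tight}

Fix a nonempty $S\subseteq[m]$. Combine the senders in $S$ into one, and combine
the others with Bob. A network protocol becomes an $e$-ebit protocol with
$e=\sum_{i\in S}e_i$. Let $\mathcal A_S$ be the algebra of $\Lambda$ for this
division. Then $\Lambda_z\in\mathcal A_S\otimes\mathcal B(\mathcal H_{A^{(S^c)}B})$,
so $\mathcal A\subseteq\mathcal A_S\otimes\mathcal B(\mathcal H_{A^{(S^c)}})$. As
$\mathcal A$ contains all operators on $A$, the algebra $\mathcal A_S$ contains
all operators on $A^{(S)}$. Theorem~\ref{thm:closed}(b) now gives exponential
failure when $e<H(A^{(S)}|A^{(S^c)}B)$.

For achievability we use multiparty merging \cite{HOW}, in the form due to
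Colomer and Winter \cite{CW}, which needs no borrowed entanglement. Each sender
measures her source systems and her halves of the ebits jointly, in an
independent Haar random basis. By \cite[Theorem 3.3]{CW}, applied to complete
dephasing channels, the outcomes become uniform and independent of $R^n$ in
expected trace norm, provided that $H(A^{(S)}|R)+\sum_{i\in S}e_i>0$ for every
nonempty $S$. By purity this condition is (\ref{eq:network}). Given the outcomes,
Bob holds a purification of $R^n$. By Uhlmann's theorem he can therefore recover
$\phi^{\otimes n}$ with vanishing error, and he then measures it. This proves
Theorem~\ref{thm:network}.

\section{Discussion of the Results}\label{sec:discussion}

Theorem~\ref{thm:main}(a) is a converse for every instance of the problem in
\cite{HM}. Without entanglement it is tight in the cases described in
Theorem~\ref{thm:closed}, but not always, as the distributed Deutsch--Jozsa
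problem \cite{BCW} shows. Let $U$ be uniform on $\{\pm1\}^N$, with $N$ a multiple
of four. With probabilities $\frac12,\frac14,\frac14$, let $V$ be an erasure,
equal to $U$, or a uniformly chosen vector orthogonal to $U$. Let $g$ indicate
whether $u=v$. The states $N^{-1/2}\sum_iu_i|i\rangle$ and
Example~\ref{ex:classical} give $H_\Lambda\leq\log N$. On the other hand, an
independent set contains no orthogonal pair, and so has size at most
$2^{(1-c)N}$ for an absolute constant $c>0$ \cite{FR}. The optimal rate without
entanglement is then at least $cN/2$ by \cite{OR}. For singular states and for
general POVMs we have found neither the optimal unassisted rate nor a strong
converse at that rate. We have also not minimized the common randomness.

The formula (\ref{eq:HL}) involves one copy of the source, but we have no general
bound on $|Q|$, and hence no general method for computing it. For the same reason
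we have no linear bound on the entanglement used in Theorem~\ref{thm:main}(c).
Theorem~\ref{thm:closed} removes the optimization for full-rank states and
projective measurements, and it would be useful to do so for wider classes.

All our results concern communication in one direction. In
Lemma~\ref{lem:extract}, Bob's decoder is recovered by Uhlmann's theorem from
what Alice keeps, and this step does not carry over directly if he replies.
Finally, Theorem~\ref{thm:network} determines the entanglement rates only. The
least classical communication for several senders remains open.

\begin{thebibliography}{99}

\bibitem{OR} A. Orlitsky and J. R. Roche, ``Coding for computing,'' \emph{IEEE
Trans. Inf. Theory}, vol. 47, no. 3, pp. 903--917, 2001.

\bibitem{HK} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of
correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,''
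\emph{IEEE Trans. Inf. Theory}, vol. 33, no. 1, pp. 69--76, 1987.

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``To get a bit of information may be
as hard as to get full information,'' \emph{IEEE Trans. Inf. Theory}, vol. 27,
no. 4, pp. 398--408, 1981.

\bibitem{Oohama} Y. Oohama, ``Exponential strong converse for source coding with
side information at the decoder,'' \emph{Entropy}, vol. 20, no. 5, 352, 2018.

\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure
arguments,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, pp. 689--703, 2020.

\bibitem{Winter} A. Winter, ```Extrinsic' and `intrinsic' data in quantum
measurements: Asymptotic convex decomposition of positive operator valued
measures,'' \emph{Commun. Math. Phys.}, vol. 244, pp. 157--185, 2004.

\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The
information-theoretic costs of simulating quantum measurements,'' \emph{J. Phys.
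A}, vol. 45, 453001, 2012.

\bibitem{AHP} T. A. Atif, M. Heidari, and S. S. Pradhan, ``Faithful simulation of
distributed quantum measurements with applications in distributed rate-distortion
theory,'' arXiv:1901.06788.

\bibitem{HM} A. H{\o}st-Madsen, ``Faithful simulation of distributed quantum
measurement with coding for computing,'' arXiv:2501.12271.

\bibitem{HOW} M. Horodecki, J. Oppenheim, and A. Winter, ``Quantum state merging
and negative information,'' \emph{Commun. Math. Phys.}, vol. 269, pp. 107--136,
2007.

\bibitem{KW} Z. B. Khanian and A. Winter, ``A rate-distortion perspective on
quantum state redistribution,'' arXiv:2112.11952.

\bibitem{Touchette} D. Touchette, ``Quantum information complexity,'' in
\emph{Proc. STOC}, 2015.

\bibitem{LWD} F. Leditzky, M. M. Wilde, and N. Datta, ``Strong converse theorems
using R\'enyi entropies,'' \emph{J. Math. Phys.}, vol. 57, 082202, 2016.

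\bibitem{Kuroiwa} K. Kuroiwa, ``Exponential strong converse for blind quantum
data compression,'' arXiv:2609.38328.

\bibitem{Suruga} D. Suruga, ``Exact asymptotic rates and an exponential strong
converse for quantum SMP and one-way communication,'' arXiv:2609.14658.

\bibitem{JK} R. Jain and S. Kundu, ``A direct product theorem for one-way quantum
communication,'' in \emph{Proc. Computational Complexity Conference}, 2021.

\bibitem{DFW} F. Dupuis, O. Fawzi, and S. Wehner, ``Entanglement sampling and
applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 2, pp. 1093--1112,
2015.

\bibitem{BBKW} S. Bandyopadhyay, G. Brassard, S. Kimmel, and W. K. Wootters,
``Entanglement cost of nonlocal measurements,'' arXiv:0809.2264.

\bibitem{WSM} E. Wakakuwa, A. Soeda, and M. Murao, ``A coding theorem for
bipartite unitaries in distributed quantum computation,'' \emph{IEEE Trans. Inf.
Theory}, vol. 63, no. 8, 2017.

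\bibitem{Kosaki} H. Kosaki, ``Relative entropy of states: A variational
expression,'' \emph{J. Operator Theory}, vol. 16, pp. 335--348, 1986.

\bibitem{CV} E. A. Carlen and A. Vershynina, ``Recovery map stability for the
data processing inequality,'' \emph{J. Phys. A}, vol. 53, 035204, 2020.

\bibitem{OpenAI} OpenAI, ``Threshold parallel repetition for finite-dimensional
entangled games,'' preprint, github.com/openai/math, 2026.

\bibitem{Jain} R. Jain, ``Parallel repetition for entangled games via conditional
relative entropy,'' arXiv:2610.21410.

\bibitem{IK} R. Impagliazzo and V. Kabanets, ``Constructive proofs of
concentration bounds,'' in \emph{Proc. APPROX/RANDOM}, 2010.

\bibitem{WildeBook} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed.
Cambridge University Press, 2017.

\bibitem{Tomamichel} M. Tomamichel, \emph{Quantum Information Processing with
Finite Resources}. Springer, 2016.

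\bibitem{AFW} A. Winter, ``Tight uniform continuity bounds for quantum entropies:
Conditional entropy, relative entropy distance and energy constraints,''
\emph{Commun. Math. Phys.}, vol. 347, pp. 291--313, 2016.

\bibitem{AJW} A. Anshu, R. Jain, and N. A. Warsi, ``A one-shot achievability
result for quantum state redistribution,'' \emph{IEEE Trans. Inf. Theory},
vol. 64, no. 3, 2018.

\bibitem{CG} H.-C. Cheng and L. Gao, ``Tight one-shot analysis for convex
splitting with applications in quantum information theory,'' arXiv:2304.12055.

\bibitem{Audenaert} K. M. R. Audenaert \emph{et al.}, ``Discriminating states:
The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.}, vol. 98, 160501, 2007.

\bibitem{HN} M. Hayashi and H. Nagaoka, ``General formulas for capacity of
classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 7,
pp. 1753--1768, 2003.

\bibitem{BKK} C. B\'eny, A. Kempf, and D. W. Kribs, ``Generalization of quantum
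error correction via the Heisenberg picture,'' \emph{Phys. Rev. Lett.}, vol. 98,
100502, 2007.

\bibitem{CW} P. Colomer and A. Winter, ``Decoupling by local random unitaries
without simultaneous smoothing, and applications to multi-user quantum
information tasks,'' arXiv:2304.12114.

\bibitem{BCW} H. Buhrman, R. Cleve, and A. Wigderson, ``Quantum vs.\ classical
communication and computation,'' in \emph{Proc. STOC}, 1998.

\bibitem{FR} P. Frankl and V. R\"odl, ``Forbidden intersections,'' \emph{Trans.
Amer. Math. Soc.}, vol. 300, pp. 259--286, 1987.

\end{thebibliography}

\end{document}
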